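# A Statistical Dichotomy for Learning by Energy Minimization over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to use unlabeled data is to define an energy on labelings of the whole dataset, and to return a labeling of least energy that fits the labeled examples. Graph mincut is the standard example, and its energy was chosen because it can be minimized exactly. We show that this computational criterion coincides with a statistical one.

Consider energies built from a finite set of cost functions over finitely many states, including the functions that clamp a variable. Suppose labels are noise-free, and let $d$ be the VC dimension (for several classes, the graph dimension) of the labelings whose energy is at most that of the target. If the cost functions lie on the polynomial-time side of the valued constraint satisfaction dichotomy, ties can be broken efficiently so that $O((d+\log(1/\delta))/\epsilon)$ labels suffice. For $d\ge2$ this is optimal against worst-case distributions. A second, randomized tie-breaking rule makes $O(d)$ leave-one-out mistakes on every sample, with high probability. The constants depend only on the cost functions.

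On the NP-hard side, there are energies for which every tie-breaking rule, regardless of running time, needs $\Omega((d/\epsilon)\log(1/\epsilon))$ labels. There are also energies with $d=1$ for which every rule fails half of the leave-one-out trials on some sample. These energies may use latent variables and several states per label.

Mincut, unmodified, meets both upper bounds on every weighted graph. Minimizing the leave-one-out error of majority-vote 3-nearest-neighbor is subject to both lower bounds.

## 1. Introduction

When labeled examples are scarce, unlabeled examples can still tell a learner which labelings are plausible. Blum and Chawla (2001) express this information as a graph on the data, and return the smallest cut that agrees with the given labels. Many other methods follow the same plan with a different objective, or *energy*. The energy may involve several classes, interactions among more than two examples, latent variables, or hard constraints.

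Blum and Chawla restrict themselves to cuts because a global optimum can then be found in polynomial time. They go on to ask whether objectives selected for this reason are also sound for learning. One of their examples makes the question concrete.

> Suppose we label the unlabeled data so as to minimize the leave-one-out cross-validation (LOOCV) error of $k$-nearest-neighbor. If the neighbors' labels are averaged, this is a mincut problem. If they are put to a majority vote, the reduction breaks down. Does the choice matter for anything besides running time?

In this paper we show that it does, and that this is an instance of a general law. The complexity of energy minimization is now completely understood for finite sets of cost functions, called *languages*. A language that can clamp variables can be minimized in polynomial time if it satisfies a certain algebraic condition, and is NP-hard otherwise (Kozik & Ochremiak, 2015; Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020). We call languages of the first kind *cyclic*. We prove that the same condition determines how well minimum-energy labelings can generalize from noise-free labels. Table 1 gives the result.

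*Table 1.* Performance of the minimum-energy algorithm with the best tie-breaking. Here $d$ is the dimension of the set of labelings with energy at most that of the target. Constants depend on the language. Models may have latent variables and several states per label.

| | Cyclic language, every model | Other language, some models |
|---|---|---|
| Minimization (known) | polynomial time | NP-hard |
| LOOCV mistakes on $m$ labels | $O(d)$ | at least $m/2$, with $d=1$ |
| Labels for error $\epsilon$, at constant confidence | $O(d/\epsilon)$ | $\Omega((d/\epsilon)\log(1/\epsilon))$ |

The last two rows rest on no complexity assumption. For $d\ge2$, the bound $O(d/\epsilon)$ cannot be improved by any learner that has to handle all distributions. So if $\mathrm P\ne\mathrm{NP}$, the languages that can be minimized efficiently are exactly those for which minimization, with suitable tie-breaking, is always an optimal way to learn.

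Earlier analyses of mincut with randomly drawn labels bound the VC dimension or the number of small cuts (Kleinberg, 2000; Blum et al., 2004; Hanneke, 2006). Such arguments treat all small consistent cuts alike, and carry a logarithmic factor. In the online model, Herbster et al. (2015) give a mincut-based algorithm that is optimal on trees.

For general concept classes, the optimal rates are achieved by the learners of Haussler et al. (1994), Hanneke (2016) and Larsen (2023). These learners are *improper*: their output may lie outside the class, so in our setting it may have high energy or violate a hard constraint. Proper learners cannot always match them (Daniely & Shalev-Shwartz, 2014; Bousquet et al., 2020). They can for intersection-closed classes (Darnstädt, 2015).

The work closest to ours is that of Bousquet et al. (2020). They obtain optimal proper learners for classes with a stable compression scheme of size $O(d)$, and for classes in which a Helly-type parameter is bounded by a constant. That parameter can grow with $d$ even for cuts. Our main lemma shows that, for any cyclic language, $O(d)$ of the labeled examples reduce the problem to one with a constant Helly number.

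Algebraic conditions have also been used to classify the problem of learning an unknown constraint instance from its solutions (Idziak et al., 2010; Chen & Valeriote, 2019). In our problem the instance is known and one solution is to be learned, and the dividing line is different.

Section 2 describes the algorithm and states the dichotomy. Sections 3 and 4 prove the two guarantees, first for mincut and then for all cyclic languages. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The Minimum-Energy Learning Algorithm

Let $D$ be a finite set of *states*. A *language* $\Gamma$ is a finite set of cost functions $\phi:D^k\to\mathbb Q\cup\{\infty\}$, of any arities. We always assume that for each $a\in D$ it contains the *clamp*, the unary function that is $0$ at $a$ and $\infty$ elsewhere.

A *$\Gamma$-energy* is a sum $E(x)=\sum_i w_i\phi_i(x_{I_i})$ over finitely many variables. Here $\phi_i\in\Gamma$, each $I_i$ is a tuple of variables, and the weights $w_i\ge0$ are rational, with $0\cdot\infty=\infty$. A relation is *definable* if it is the set of values taken by some tuple of variables over the minimizers of a $\Gamma$-energy with finite minimum.

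The algorithm has four steps.

1. Choose a $\Gamma$-energy $E$ and a set $V$ of its variables, called *points*. The other variables are *latent*. This choice may use the unlabeled data in any way, but it is made before the labeled sample is drawn.

2. Choose a *readout*. This is a map $\pi$ from a set $D_0\subseteq D$ onto a set $Y$ of labels, such that the "same label" relation $\{(a,b)\in D_0^2:\pi(a)=\pi(b)\}$ is definable. The usual choice is the identity. We call $(E,V,\pi)$ a *model*. The energy of a labeling $z\in Y^V$ is
$$F(z)=\min\{E(x):\ x_v\in\pi^{-1}(z_v)\text{ for all }v\in V\}.$$

3. Receive a *sample* $S$, a set of labeled examples $(v,y)$. Let $\mathrm{opt}(S)$ be the least energy of a labeling that agrees with $S$, and let $\mathrm{Opt}(S)$ be the set of agreeing labelings that attain it.

4. Return a member of $\mathrm{Opt}(S)$. A way of choosing one is called a *rule*.

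Graph mincut is the case where $D=Y=\{0,1\}$ and the only cost function besides the clamps is $|x_1-x_2|$.

Fix a finite $\theta$ and let $H=\{z:F(z)\le\theta\}$. Samples are labeled by an unknown target $h\in H$, so $\mathrm{Opt}(S)\subseteq H$. Our rules are not told $\theta$, and so their guarantees hold with $\theta=F(h)$.

A set $W\subseteq V$ is *shattered* if, for some reference labeling, every subset of $W$ is the set of points of $W$ at which some member of $H$ differs from the reference. Let $d$ be the largest size of a shattered set. This is the graph dimension of $H$, and for two labels it is the VC dimension. We assume $d\ge1$, since otherwise $H=\{h\}$.

We measure a rule in two ways. A *LOOCV mistake* on a sample $U$ is an example $u\in U$ that the rule mislabels when run on $U-u$. The *error* of $z$ under a distribution $\mu$ on $V$ is $\mu\{v:z_v\ne h_v\}$. In the second setting the rule receives a sequence of $m$ points drawn independently from an unknown $\mu$ and labeled by $h$.

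Operations $f:D^n\to D$ act on tuples coordinatewise. A *fractional polymorphism* of $\Gamma$ is a distribution $\omega$ on $n$-ary operations such that
$$\mathbb E_{f\sim\omega}\,\phi\big(f(x^1,\dots,x^n)\big)\le\frac1n\sum_{i=1}^n\phi(x^i)\tag{1}$$
for all $\phi\in\Gamma$ and all $x^1,\dots,x^n$ of finite cost. An operation is *cyclic* if $n\ge2$ and $f(a_1,\dots,a_n)=f(a_2,\dots,a_n,a_1)$ identically. The language is *cyclic* if it has a fractional polymorphism supported on cyclic operations. For example, submodularity is (1) with $\omega$ uniform on $\{\min,\max\}$.

**Theorem 2.1** *Let $\Gamma$ be a finite language containing the clamps.*

*(a) If $\Gamma$ is cyclic, there is a constant $C=C(\Gamma)$ for which the following hold in every model.*

- *A randomized polynomial-time rule, with probability at least $1-2^{-|V|}$, makes at most $Cd$ LOOCV mistakes on every sample.*
- *A deterministic polynomial-time rule has error at most $C(d+\ln(1/\delta))/m$ with probability at least $1-\delta$, for every $\mu$, $h\in H$, $m$ and $\delta\in(0,1)$.*

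*(b) If $\Gamma$ is not cyclic, the following hold.*

- *For every $m\ge1$ there are a model and a $\theta$, with $d=1$, such that every rule makes at least $m/2$ expected LOOCV mistakes on some sample of size $m$.*
- *For every $d\ge1$ and $\epsilon\le1/1200$ there are a model and a $\theta$, with dimension $d$, such that every learner with outputs in $H$ needs $\Omega((d/\epsilon)\log(1/\epsilon))$ examples to reach error $\epsilon$ with probability above $1/2$ for all $\mu$ and $h\in H$.*

Both sample bounds are tight. When $d\ge2$ and $\epsilon,\delta$ are below an absolute constant, every learner for $H$ needs $\Omega((d+\log(1/\delta))/\epsilon)$ examples for some $\mu$ and $h$, with a constant depending only on $|Y|$. In the other direction, $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples suffice for any consistent member of $H$ (Blumer et al., 1989; Daniely et al., 2015).

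### 2.1 Algebraic background

We use two deep results. The first is needed only for statements about running time.

**Fact 2.2** (Kozik & Ochremiak, 2015; Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020) *For a finite language $\Gamma$ containing the clamps, minimizing $\Gamma$-energies takes polynomial time if $\Gamma$ is cyclic, and is NP-hard otherwise.*

A *clone* is a set of operations that contains the projections and is closed under composition. An operation is *idempotent* if $f(a,\dots,a)=a$ for all $a$.

**Fact 2.3** (Taylor, 1977; Bulatov & Jeavons, 2001; Barto & Kozik, 2012) *A clone of idempotent operations on a finite set $D$ satisfies exactly one of the following.*

*(i) It contains a cyclic operation of every prime arity $p>|D|$.*

*(ii) There are a set $D_0\subseteq D$ closed under the clone and a map $\pi$ from $D_0$ onto $\{0,1\}$ with this property: every operation $f$ of the clone has an index $i$ such that $\pi(f(a_1,\dots,a_n))=\pi(a_i)$ on $D_0^n$.*

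Let $\mathcal C$ be the set of operations that have positive probability in some fractional polymorphism of $\Gamma$. They are idempotent because of the clamps. Inequality (1) extends to all $\Gamma$-energies, so operations in $\mathcal C$ map minimizers to minimizers and preserve definable relations. The next two lemmas are known (Kozik & Ochremiak, 2015; Fulla & Živný, 2016). We include proofs of the forms we need.

**Lemma 2.4** *For every $n$ there is a $\Gamma$-energy $E_n$ with variable set $D^n$ whose minimizers, viewed as $n$-ary operations, include the projections and lie in $\mathcal C$. Consequently $\mathcal C$ is a clone, and every nonempty relation that it preserves is definable.*

**Proof:** Let $\tau$ range over tuples $(\phi,x^1,\dots,x^n)$ with every $\phi(x^i)$ finite. Let $f$ range over the operations for which $\phi(f(x^1,\dots,x^n))$ is finite for every $\tau$. Define
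$$\Lambda_{\tau f}=\phi(f(x^1,\dots,x^n))-\frac1n\sum_i\phi(x^i).$$
By strict complementarity (Tucker, 1956), there are rational vectors $\omega,w\ge0$ with $\Lambda\omega\le0$, $\Lambda^{\top}w\ge0$, and $\omega+\Lambda^{\top}w>0$ in every coordinate. If $\omega_f>0$, normalizing $\omega$ shows that $f\in\mathcal C$. So $(\Lambda^\top w)_f>0$ whenever $f\notin\mathcal C$.

Set $E_n(f)=\sum_\tau w_\tau\phi(f(x^1,\dots,x^n))$. This is a $\Gamma$-energy in the values of $f$. Where finite, it equals $(\Lambda^\top w)_f$ plus a constant. The columns of $\Lambda$ for the $n$ projections sum to zero, so $(\Lambda^\top w)_f=0$ for each projection. This proves the first claim.

Suppose an $n$-ary $f$ preserves all definable relations. Applying it to the projections shows that $f$ minimizes $E_n$. Thus $\mathcal C$ is exactly the set of operations preserving all definable relations, which is a clone. Finally, suppose $\mathcal C$ preserves $\{x^1,\dots,x^n\}\subseteq D^k$. Then $E_n$ defines this relation on the variables $(x^1_j,\dots,x^n_j)$, $j=1,\dots,k$. ∎

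**Lemma 2.5** *If $\mathcal C$ contains a cyclic operation of arity $p$, then $\Gamma$ has a fractional polymorphism supported on cyclic operations of arity $p$.*

**Proof:** Let $\omega$ be a fractional polymorphism that gives this operation positive probability. Given a $p$-ary fractional polymorphism $\nu$, draw $g\sim\nu$ and $f\sim\omega$ independently. Form the operation that evaluates $g$ on the $p$ cyclic shifts of its input and applies $f$ to the results. Two uses of (1) show that its distribution is a fractional polymorphism. The new operation is cyclic if either $f$ or $g$ is. Repeating this step drives the probability of non-cyclic operations to zero, and we take a limit point. ∎

So $\Gamma$ is cyclic exactly when $\mathcal C$ is in case (i) of Fact 2.3.

Since the "same label" relation is definable, each $f\in\mathcal C$ induces an operation on $Y$, which we also call $f$. Inequality (1) then holds for $F$: apply it to assignments of states that attain the energies of the given labelings. Hence **every set $\mathrm{Opt}(S)$ is closed under $\mathcal C$.**

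The sets $D_0$ and $\pi^{-1}(y)$ are also closed under $\mathcal C$. Adding them as hard unary constraints therefore keeps a cyclic language cyclic. By Fact 2.2, for cyclic $\Gamma$ we can compute $\mathrm{opt}(S)$ in polynomial time. By adding examples one at a time we can also compute
$$A_v(S)=\{z_v:z\in\mathrm{Opt}(S)\}$$
and the lexicographically first member of $\mathrm{Opt}(S)$, which we denote by $\mathrm{first}(S)$.

## 3. Guarantee #1: small LOOCV error

Why should the ability to minimize an energy say anything about its predictions? Suppose that many labeled examples can each be flipped individually without raising the energy. A fractional polymorphism combines these flips, producing so many low-energy labelings that $d$ must be large.

We begin with the case in which this idea is the entire proof. Identify a binary labeling with its set of positive points.

**Theorem 3.1** *Let $F$ be any real-valued submodular function on subsets of $V$, such as the cut function of a weighted graph. The rule that returns the smallest member of $\mathrm{Opt}(S)$ makes at most $2d$ LOOCV mistakes on every sample.*

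For cuts this is the algorithm of Blum and Chawla (2001), including their tie-breaking.

**Proof:** Let $F'(X)=F(X)+\gamma|X|$, with $\gamma>0$ so small that $F'(X)\le F'(X')$ implies $F(X)\le F(X')$. The rule returns the unique minimizer of $F'$ that agrees with the sample.

Fix a sample $U$ with positive set $A^*$. For a subset $A$ of the points of $U$, let $g(A)$ be the least value of $F'$ among sets that meet these points exactly in $A$. Partial minimization preserves submodularity, so $g$ is submodular.

If a positive point $v$ is a LOOCV mistake, then $g(A^*-v)<g(A^*)$. For any set $J$ of such points, submodularity gives
$$g(A^*\setminus J)-g(A^*)\le\sum_{v\in J}\big(g(A^*-v)-g(A^*)\big)\le0.$$
Since $g(A^*)\le F'(h)$, some member of $H$ disagrees with $U$ exactly on $J$. So the positive mistakes form a shattered set, and there are at most $d$ of them. The same argument with $A^*\cup J$ handles the negative mistakes. ∎

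**Theorem 3.2** *If $\Gamma$ is cyclic, there is a randomized polynomial-time rule with the following property. With probability at least $1-2^{-|V|}$ over coins tossed once in advance, it makes $O_\Gamma(d)$ LOOCV mistakes on every sample.*

In general there is no smallest minimizer, and ties are the main difficulty. We handle them using *absorption* (Barto & Kozik, 2012).

Let $P\subseteq Q$ be nonempty sets of labels, or of labelings, both closed under $\mathcal C$. We say that $P$ *absorbs* $Q$ if some $f\in\mathcal C$ returns a member of $P$ whenever all its arguments are in $Q$ and at most one is outside $P$.

Write $f*g$ for the operation that applies $g$ to disjoint blocks of arguments and then applies $f$ to the results. Two observations follow directly from the definition.

- If $f$ witnesses that $P$ absorbs $Q$, and $g$ witnesses that $Q$ absorbs $R$, then $f*g$ witnesses that $P$ absorbs $R$.
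- If $f$ witnesses an absorption, then so do $f*g$ and $g*f$, for every $g\in\mathcal C$.

By the second observation, we can **fix one operation $t\in\mathcal C$, of arity $r\ge3$, that witnesses every absorption of a subset of $Y$ by a singleton.** There are finitely many readouts up to renaming labels, so $r$ is bounded in terms of $\Gamma$.

Call an example $(v,y)$ *safe* for a sample $T$ if $y\in A_v(T)$ and $\{y\}$ absorbs $A_v(T)$. At a safe example, $t$ corrects any single dissenter among $r$ members of $\mathrm{Opt}(T)$. Say that $T\subseteq S$ *supports* $S$ if $\mathrm{opt}(T)=\mathrm{opt}(S)$ and every example of $S$ is safe for $T$. Every sample supports itself.

The proof of the theorem uses three lemmas.

**Lemma 3.3** *Let $T\subseteq T'\subseteq S$. Then $T$ supports $S$ if and only if $T$ supports $T'$ and $T'$ supports $S$.*

**Proof:** First, $T$ supports $S$ exactly when $\mathrm{Opt}(S)$ is contained in and absorbs $\mathrm{Opt}(T)$. In one direction $t$ is a witness. In the other, project the absorption onto each point of $S$. The "if" part now follows from transitivity of absorption.

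Conversely, suppose $T$ supports $S$. The three optimal values are then equal, so $T$ supports $T'$. For $(v,y)\in S$ we have $y\in A_v(T')\subseteq A_v(T)$, so $(v,y)$ is safe for $T'$. ∎

In particular, the subsets of $S$ that support it are closed upward. Let $T(S)$ be the one whose indicator vector is lexicographically least, for a fixed order on $V$. It is inclusion-minimal, and greedy deletion finds it in polynomial time.

If $u\in S\setminus T(S)$, then $S-u$ supports $S$. By Lemma 3.3, a subset of $S-u$ supports $S-u$ exactly when it supports $S$. Therefore
$$T(S-u)=T(S)\qquad\text{for all }u\in S\setminus T(S).\tag{2}$$

The next lemma is the central step.

**Lemma 3.4** *If $\Gamma$ is cyclic, then $|T(S)|\le6|D|^3d$ for every sample $S$.*

**Proof:** Write $T=T(S)$. By minimality and Lemma 3.3, no set $T-u$ supports $T$. The examples of $T-u$ are safe for $T-u$, so each $u=(v,y)\in T$ is of one of two kinds. For each we choose a labeling $z^u\in\mathrm{Opt}(T-u)$ and set $a=z^u_v$.

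*First kind: $\mathrm{opt}(T-u)<\mathrm{opt}(T)$.* Choose any $z^u\in\mathrm{Opt}(T-u)$.

*Second kind: the optimal values are equal, but $u$ is not safe for $T-u$.* Then $A=A_v(T-u)$ contains $y$ and is not absorbed by $\{y\}$. Each cyclic $f\in\mathcal C$ defines a map $\alpha_f(b)=f(b,y,\dots,y)$ from $A$ to itself, and this map fixes $y$. We claim that some $a\in A$ satisfies
$$\alpha_f(a)\ne y\quad\text{for every cyclic }f\in\mathcal C.\tag{3}$$
Suppose not. Then any subset of $A$ containing $y$ and another element is sent to a smaller subset by some $\alpha_f$. So some composition $\alpha_{f_1}\circ\dots\circ\alpha_{f_k}$ sends all of $A$ to $y$. For a cyclic operation, the position of a single dissenting argument does not matter. Hence $f_1*\dots*f_k$ witnesses that $\{y\}$ absorbs $A$, a contradiction. Choose $z^u$ so that $a=z^u_v$ satisfies (3).

Now group the examples of $T$ by their kind and by the pair $(y,a)$. There are at most $2|D|^2$ groups. Let $k=\max(d,|D|)$, and use Bertrand's postulate to pick a prime $p$ with $k<p\le2k$.

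Let $J$ be any $p$ examples from one group. By Fact 2.3 and Lemma 2.5, there is a fractional polymorphism supported on cyclic operations of arity $p$. Applying it to $(z^u)_{u\in J}$, we find a cyclic $f\in\mathcal C$ such that $z=f((z^u)_{u\in J})$ satisfies
$$F(z)\le\frac1p\sum_{u\in J}F(z^u)\le\mathrm{opt}(T).$$
In particular $z\in H$. By idempotence, $z$ agrees with $T\setminus J$. At each point of $J$, one argument is $a$ and the others are $y$. So $z$ takes the same value $f(a,y,\dots,y)$ on all of $J$.

This value is not $y$. For the second kind, that is (3). For the first kind, $F(z)<\mathrm{opt}(T)$, so $z$ cannot agree with all of $T$. Thus some member of $H$ disagrees with $T$ exactly on $J$.

Suppose a group has at least $p+d+1$ examples, and let $W$ consist of $d+1$ of them. Since $p\ge d+1$, every subset of $W$ extends to a set $J$ of size $p$ using members of the group outside $W$. So $W$ is shattered, which is impossible. Each group therefore has at most $p+d\le3k\le3|D|d$ examples. ∎

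The last lemma is the interpolation argument of Baker and Pixley (1975), restricted to safe examples.

**Lemma 3.5** *Let $Q$ be a set of examples that are safe for $T$. If every subset of at most $r-1$ of them agrees with some member of $\mathrm{Opt}(T)$, then so does $Q$.*

**Proof:** Use induction on $|Q|$. If $|Q|\ge r$, pick distinct $u_1,\dots,u_r\in Q$, and let $z^i\in\mathrm{Opt}(T)$ agree with $Q-u_i$. At most one $z^i$ dissents at any example of $Q$. So $t(z^1,\dots,z^r)$, which lies in $\mathrm{Opt}(T)$, agrees with $Q$. ∎

**Proof of Theorem 3.2:** Let $\eta=1/(2r)$. Let $B\subseteq V$ be a random set containing each point independently with probability $\eta$, and write $S\setminus B$ for the examples of $S$ at points outside $B$. Draw independent copies $B_1,\dots,B_\ell$ in advance. On a sample $S$, the rule does the following.

1. Compute $T=T(S)$ and the labelings $z^j=\mathrm{first}(T\cup(S\setminus B_j))$. All of them lie in $\mathrm{Opt}(T)$.
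2. Let $Q$ be the set of pairs $(v,y)\in V\times Y$ that are safe for $T$ and disagree with at most $\ell/r$ of the $z^j$.
3. If $S\subseteq Q$, return $\mathrm{first}(Q)$. Otherwise return $\mathrm{first}(S)$.

Any $r-1$ members of $Q$ agree with some $z^j$. By Lemma 3.5, a member of $\mathrm{Opt}(T)$ agrees with all of $Q$. So when $S\subseteq Q$ we have $\mathrm{opt}(Q)=\mathrm{opt}(S)$. The output is therefore always in $\mathrm{Opt}(S)$.

Fix a sample $U$, and let $T=T(U)$ and $z^B=\mathrm{first}(T\cup(U\setminus B))$. For $u=(v,y)\in U\setminus T$, define
$$p_u=\Pr[z^B_v\ne y\mid v\in B].$$
By (2), this is the probability that a given $z^j$ mislabels $u$ when the rule is run on $U-u$. Let $Z=\{u\in U\setminus T:p_u>\eta\}$.

Consider the following bad events:

- some point lies in more than $\ell/r$ of the sets $B_j$;
- for some $U$ and some $u\in U\setminus(T\cup Z)$, more than $\ell/r$ of the $z^j$ mislabel $u$ in the run on $U-u$.

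By Hoeffding's inequality, their total probability is at most $2|V|(|Y|+1)^{|V|}e^{-2\ell\eta^2}$. This is at most $2^{-|V|}$ for a suitable $\ell=O_\Gamma(|V|)$. When neither event occurs, the rule always returns $\mathrm{first}(Q)$. Moreover, each $u\in U\setminus(T\cup Z)$ is safe for $T$, and so belongs to $Q$ in the run on $U-u$. All LOOCV mistakes then lie in $T\cup Z$.

By Lemma 3.4, it remains to bound $n=|Z|$. We may assume $n\ge d$. Let $X$ be the number of examples of $Z$ that $z^B$ mislabels. Then $X\le n$ and $\mathbb EX\ge\eta^2n$, so $\Pr[X\ge\eta^2n/2]\ge\eta^2/2$.

On the other hand, $z^B\in H$. By Sauer's lemma, its set of mistakes on $Z$ is one of at most $(en/d)^d$ fixed sets. That set must lie inside $B$, which for a fixed set of size $s$ has probability $\eta^s\le2^{-s}$. Therefore
$$\eta^2/2\le(en/d)^d\,2^{-\eta^2n/2}.$$
With $\rho=n/d$, taking $d$-th roots gives $2^{\eta^2\rho/2}\le2e\rho/\eta^2$. So $\rho$ is bounded in terms of $r$. ∎

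### 3.1 Discussion

The proof separates two sources of mistakes. At an unsafe example, single flips combine into many low-energy labelings, so there are few such examples. At a safe example, single flips can be outvoted without leaving the set of minimizers. Cyclic operations guarantee that one of these two things always happens.

The familiar cyclic languages combine these mechanisms differently. For linear equations modulo 2, an example is safe only if its label is already determined. For 2-SAT, every correctly labeled example is safe. For Horn clauses, negative examples are safe and undetermined positive ones are not.

Theorem 3.1 applies to all submodular energies, including those that no graph can represent (Živný et al., 2009). Its constant is absolute.

## 4. Guarantee #2: optimal sample complexity

We now suppose that the labeled points are drawn independently from $\mu$. A LOOCV bound controls the expected error, but more is needed to get the right dependence on $\delta$. Again we start with mincut. The block argument in the next proof is due to Bousquet et al. (2020).

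**Theorem 4.1** *For any real-valued submodular $F$, the rule of Theorem 3.1 has error at most $(12d+4\ln(1/\delta))/m$ with probability at least $1-\delta$.*

**Proof:** Let $T$ be a minimal subset of the sample that gives the same output. The output is a unique minimizer of $F'$, so every set between $T$ and the whole sample gives that output too. For the same reason, every example of $T$ is a LOOCV mistake on $T$, since otherwise it could be removed. Hence $|T|\le2d$ by Theorem 3.1.

We may assume $m\ge4d$. Divide the sample into $4d$ blocks of nearly equal size. Some $2d$ blocks contain $T$, and the output on those blocks is correct on the remaining examples, of which there are at least $m/4$. For a fixed choice of blocks, the probability that this happens while the error exceeds $\epsilon$ is at most $e^{-\epsilon m/4}$. A union bound over at most $2^{4d}$ choices finishes the proof. ∎

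**Theorem 4.2** *If $\Gamma$ is cyclic, a deterministic polynomial-time rule has error $O_\Gamma((d+\ln(1/\delta))/m)$ with probability at least $1-\delta$.*

The rule first chooses a part $S'$ of the sample that supports it. On the rest it runs a recursive vote modeled on those of Hanneke (2016) and Bousquet et al. (2020), with $t$ in place of majority.

For a fixed sample $S'$, a sequence $Q$ of examples and a set $W$ of examples, define $\mathrm{Vote}(Q;W)$ as follows.

1. If $|Q|\le r$, return $\mathrm{first}(S'\cup Q\cup W)$.
2. Otherwise let $n=\lfloor|Q|/(r+1)\rfloor$. Split $Q$ by position into blocks $Q_1,\dots,Q_r$ of size $n$ and a remainder $Q_0$.
3. For $j=1,\dots,r$, let $W_j=W\cup\bigcup_{i\notin\{0,j\}}Q_i$ and $z^j=\mathrm{Vote}(Q_0;W_j)$. Return $t(z^1,\dots,z^r)$.

Since $|Q_0|-r\le(|Q|-r)/(r+1)$, the recursion has $O(r|Q|)$ leaves.

Call a collection of examples *admissible* if each is safe for $S'$ and some member of $\mathrm{Opt}(S')$ agrees with all of them. If $Q\cup W$ is admissible, then $\mathrm{Vote}(Q;W)$ lies in $\mathrm{Opt}(S')$ and agrees with $Q\cup W$. This follows by induction, because at most one $z^j$ dissents at each example.

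Let $\Sigma$ be the set of points $v$ for which $(v,h_v)$ is safe for $S'$. Write $\Delta(z)=\{v:z_v\ne h_v\}$. We need two lemmas.

**Lemma 4.3** *Let $K\ge1$ and $L\ge d$, and put $\kappa=2\log_2(4e^2K)$. Fix $Z\subseteq V$ with $\mu(Z)\le KL/n$. With probability at least $1-e^{-L}$, every $z\in H$ that agrees with $n$ random examples has $\mu(Z\cap\Delta(z))\le\kappa L/n$.*

**Proof:** Since $\kappa L\ge8$, the standard double-sampling argument applies (Blumer et al., 1989). It bounds the failure probability by $2\cdot2^{-\kappa L/2}$ times the expected number of traces of the sets $Z\cap\Delta(z)$ on $2n$ random points. Let $N$ of these points fall in $Z$. By Sauer's lemma, the expected number of traces is at most
$$\sum_{i\le d}\mathbb E\binom Ni\le\sum_{i\le d}\frac{(2KL)^i}{i!}\le(2K)^de^L\le(2eK)^L.$$
The failure probability is thus at most $2(2e)^{-L}\le e^{-L}$. ∎

**Lemma 4.4** *There is a constant $K=K(r)$ with the following property. Fix $S'$ and $W$, labeled by $h$, and let $Q$ consist of $s\ge1$ random examples. For every $L\ge d$,*
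$$\Pr\Big[Q\cup W\text{ is admissible and }\mu\big(\Sigma\cap\Delta(\mathrm{Vote}(Q;W))\big)>KL/s\Big]\le e^{-L}.$$

**Proof:** Choose $K$ so large that $K\ge r^2(r+1)(1+2\ln r)\kappa$. This is possible because $\kappa$ is logarithmic in $K$. We use induction on $s$. If $s\le r$, then $KL/s\ge1$ and there is nothing to prove.

Otherwise put $L'=L+2\ln r$. Let $Z_j=\Sigma\cap\Delta(z^j)$ if $Q_0\cup W_j$ is admissible, and let $Z_j=\emptyset$ if it is not. Condition on $W_j$ and apply the inductive hypothesis to $Q_0$, which has at least $n$ examples. This gives $\mu(Z_j)\le KL'/n$, except with probability $e^{-L'}$.

The set $Z_j$ does not depend on $Q_j$. By Lemma 4.3, except with a further probability $e^{-L'}$, every $z\in H$ that agrees with $Q_j$ has $\mu(Z_j\cap\Delta(z))\le\kappa L'/n$. Over all $j$, the total failure probability is at most $2re^{-L'}\le e^{-L}$.

Suppose nothing fails and $Q\cup W$ is admissible. For $i\ne j$, the labeling $z^i$ lies in $\mathrm{Opt}(S')\subseteq H$ and agrees with $Q_j$. So $\mu(Z_i\cap Z_j)\le\kappa L'/n$. At a point of $\Sigma$, the output can be wrong only if two of the $z^j$ are wrong. Since $n\ge s/(2(r+1))$, the mass of such points is at most
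$$\binom r2\frac{\kappa L'}n\le\frac{r^2(r+1)(1+2\ln r)\kappa L}s\le\frac{KL}s.\qquad∎$$

**Proof of Theorem 4.2:** Given a sequence $S$ of $m$ examples, compute $T(S)$ for its underlying set, and let $c=\max(1,|T(S)|)$. If $m<2c$, return $\mathrm{first}(S)$. Otherwise divide the positions into $2c$ consecutive blocks of nearly equal size, in a way determined by $m$ and $c$. Choose $c$ blocks whose union $S'$ contains $T(S)$. Let $Q$ be the rest of the sequence, so that $|Q|\ge m/4$. Return $\mathrm{Vote}(Q;\emptyset)$.

By Lemma 3.3, $S'$ supports $S$, so $Q$ is admissible. The output lies in $\mathrm{Opt}(S')$ and agrees with $Q$. It therefore lies in $\mathrm{Opt}(S)$.

By Lemma 3.4, $c\le c_0=6|D|^3d$. We may assume $m\ge2c_0$, since otherwise the claimed bound is trivial. The rule can then split the positions in at most $\sum_{c\le c_0}4^c\le4^{c_0+1}$ ways. Put
$$L=d+\ln\big(2\cdot4^{c_0+1}/\delta\big).$$

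Fix one split in advance and condition on its $S'$. This fixes $\Sigma$ and leaves $Q$ independent. If $\mu(V\setminus\Sigma)>L/|Q|$, then $Q$ is admissible with probability at most $e^{-L}$. Combining this with Lemma 4.4, the probability that $Q$ is admissible and $\mathrm{Vote}(Q;\emptyset)$ has error above $(K+1)L/|Q|$ is at most $2e^{-L}$.

Take a union bound over the splits. With probability at least $1-\delta$, the rule has error at most $4(K+1)L/m$. ∎

### 4.1 Discussion

Blum and Chawla (2001) observe that, with very few labels, mincut may cut off a single labeled point. This is consistent with Theorem 4.1. If the target cut is heavy enough to pay for isolating any subset of the labeled points, then $d$ is at least their number and the bound says nothing.

The optimality here is against the worst distribution $\mu$. A learner that knows $\mu$, for instance because it is uniform on $V$, can sometimes do much better. Theorem 4.1 shows that, for $d\ge2$, improving on mincut by more than a constant factor requires some assumption beyond a bound on the target's cut weight.

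## 5. Lower Bounds

We now prove part (b) of Theorem 2.1, and then return to nearest neighbors.

### 5.1 Languages that are not cyclic

Let $H_{d,k}$ be the class of binary labelings of $d$ blocks of $k+1$ points each, with exactly one positive point in every block. For $k\ge1$ its VC dimension is $d$. Classes of this type are the standard obstacle to proper learning (Daniely & Shalev-Shwartz, 2014; Bousquet et al., 2020).

**Theorem 5.1** *If $\Gamma$ is not cyclic, then for all $d,k\ge1$ there are a model and a $\theta$ with $H=H_{d,k}$.*

**Proof:** By Lemma 2.5, $\mathcal C$ is in case (ii) of Fact 2.3. Let $\pi:D_0\to\{0,1\}$ be the map given there. Its "same label" relation is preserved by $\mathcal C$, so it is definable by Lemma 2.4. Thus $\pi$ is a readout.

List $H_{d,k}$ as $h^1,\dots,h^n$, and choose states $a_0,a_1$ with $\pi(a_b)=b$. Use the energy $E_n$ of Lemma 2.4, and let $\theta$ be its minimum. Represent a point $v$ by the variable $(a_{h^1_v},\dots,a_{h^n_v})\in D^n$. Distinct points give distinct variables.

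Every minimizer of $E_n$ lies in $\mathcal C$, so its readout on these variables is one of the $h^i$. The $i$-th projection is a minimizer whose readout is $h^i$. ∎

Theorem 2.1(b) now follows from the next lemma, taking $k=m$ for the LOOCV bound and $k=\lfloor1/(2\epsilon)\rfloor$ for the sample bound.

**Lemma 5.2** *Consider a learner, possibly randomized, whose outputs lie in $H_{d,k}$.*

*(i) If $d=1$ and the learner always agrees with its sample, then it makes at least $k/2$ expected LOOCV mistakes on some sample of size $k$.*

*(ii) If $k\ge576$ and $m\le\frac14dk\ln k$, then for some target and distribution its error exceeds $1/(2k)$ with probability at least $1/2$.*

**Proof:** (i) Let $U_i$ label every point except $i$ negative. Deleting point $j$ from $U_i$ gives the same sample as deleting point $i$ from $U_j$. On that sample the learner labels either $i$ or $j$ positive, and so it fails one of these two trials. The $k+1$ samples $U_i$ therefore have $\binom{k+1}2$ expected mistakes in total.

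(ii) Choose the target uniformly at random, and let $\mu$ be uniform on its $dk$ negative points. A given negative point is unseen with probability
$$\Big(1-\frac1{dk}\Big)^m\ge e^{-2m/(dk)}\ge k^{-1/2}.$$
So the number $N$ of unseen negative points in a given block has mean $\lambda\ge\sqrt k$. The events involved are negatively correlated, so the variance of $N$ is at most $\lambda$. By Chebyshev's inequality, $\Pr[N<\lambda/2]\le4/\lambda$.

Given the sample, the positive point of the block is uniform among its unseen points. The learner therefore identifies it with probability at most $\mathbb E[1/(N+1)]\le6/\lambda\le1/4$. By Markov's inequality, with probability at least $1/2$ the learner is wrong in more than half of the blocks. Each such block contributes error $1/(dk)$. Some fixed target does at least as badly as this average. ∎

### 5.2 Majority-vote nearest neighbor

The LOOCV error of averaging $k$-nearest-neighbor, in $L_1$ norm, is a cut function (Blum & Chawla, 2001, Theorem 3.2). So Theorems 3.1 and 4.1 apply to that objective on every dataset. For majority vote, both guarantees fail, with no latent variables and no merging of states.

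**Theorem 5.3** *For all $d,k\ge1$ there is a dataset in a Euclidean space, with some points labeled in advance, that has the following property. The labelings on which majority-vote 3-nearest-neighbor has zero LOOCV error form a class of VC dimension $d$, and their restrictions to a certain set of points form $H_{d,k}$. Hence both bounds of Lemma 5.2 apply to every rule that minimizes this objective.*

**Proof:** We first specify each point's three neighbors. A *cluster* consists of four points that are one another's neighbors. It has no LOOCV mistakes exactly when it is unanimous.

Take one cluster labeled negative and one labeled positive, with representatives $\mathbf 0$ and $\mathbf 1$. Take $k+1$ unlabeled clusters, with representatives $x_0,\dots,x_k$. Put $s_0=x_0$, and for $i=1,\dots,k$ add two points:

- a point $s_i$ with neighbors $s_{i-1},x_i,\mathbf 1$;
- a point labeled negative, with neighbors $s_{i-1},x_i,\mathbf 0$.

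Label $s_k$ positive. Zero error means that all clusters are unanimous, $s_i=s_{i-1}\vee x_i$, $s_{i-1}\wedge x_i=0$, and $s_k=1$. So exactly one $x_j$ is positive, and each choice of $j$ gives one such labeling.

For each point, the set of $j$ that make it positive is empty, a singleton, or an initial segment of $\{0,\dots,k\}$. Any two of these sets are nested or disjoint, so the VC dimension is 1. Taking $d$ disjoint copies of the construction gives dimension $d$.

It remains to realize the neighbor lists. Put points of the same cluster at distance 1. Order the other points so that each comes after its neighbors. Put each at a common distance from its three neighbors, with these distances strictly increasing along the order and lying in $(1,1+\gamma)$. Give all remaining pairs distance $1+\gamma$. Each point's three nearest neighbors are then the specified ones. For small $\gamma$ these distances are Euclidean, because their Gram matrix is close to the positive definite Gram matrix of a regular simplex. ∎

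### 5.3 Discussion

With two states, the readout in Theorem 5.1 only renames them. With more states, readouts cannot be dropped from the statement. Let each state be a pair of bits, and let $\Gamma$ consist of the clamps and an NP-hard constraint on the first bits. Under the identity readout, every unclamped point has a free second bit. Then $d$ is the number of unclamped points, and every rule makes at most $d$ LOOCV mistakes. The difficulty appears once the irrelevant bit is ignored.

## 6. Conclusions

We have shown that, for finite languages with clamps, the boundary between easy and hard energy minimization is also a boundary for learning from noise-free labels. On the polynomial-time side, minimum-energy labelings can be chosen efficiently so as to achieve the optimal distribution-free rate in every model. On the NP-hard side, there are models in which no choice of minimizer achieves it, even with unlimited computation. In particular, replacing majority vote by averaging, which Blum and Chawla did to obtain a mincut problem, also removes a statistical defect of the objective.

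Several questions remain. Our constants for general languages depend on the arity of the operation $t$, and we have not tried to make them small. We use different rules for the two guarantees, although a single rule gives both for submodular energies. Finally, we have not treated label noise. Adding soft label constraints can make a cyclic language NP-hard, as happens for linear equations, so we expect efficient learning with noise to have a different boundary.
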